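# The Cost of Unbiased Consensus over Unknown Asymmetric Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus over asymmetric multipath channels yields a weighted average with unknown weights. Scutari and Barbarossa remove this bias, in a network of $N$ sensors, by first running their algorithm $N+1$ times. We ask whether a cleverer protocol can avoid a cost that grows with $N$. For static channels, independent continuous measurements, weights having a density and a positive delay term, we prove that the minimum number of runs giving the exact average is $N+1$. Using the transients does not change this order on a fully connected network. With $L$ unknown taps per link, having a joint density, exact averaging takes $\Theta(N+L)$ channel uses, and between $N$ and $N+2$ when $L=1$. Our main result concerns approximate averaging on the same network, for data in $[0,1]$ and gains known within a fixed relative tolerance $\delta$ of comparable nominal values. Three channel uses guarantee an error of $\delta/2$, and no deterministic protocol with $o(N/\log N)$ channel uses guarantees asymptotically less, even if every node is told what all the others receive.

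## 1 Introduction

A shared wireless channel adds up the signals sent over it, so a sensor network can hope to average its data without scheduling its transmissions. Scutari and Barbarossa [1] showed that such a network reaches a consensus over a class of asymmetric multipath channels. The consensus value is biased by the channels. The part of the bias due to delays is cancelled by the ratio of two runs. For the part due to asymmetry, [1, Remark 3] uses $N+1$ calibration runs, in which the nodes take turns. A schedule thus reappears, and it is natural to ask whether it has to.

Other methods for directed networks either estimate the same weights by iterating $N$-dimensional vectors [2] or assume that nodes know their outgoing links [3]. Recent unbiased noncoherent schemes assume known channel amplitudes or mean powers [4]. Among converse results, it is useful to separate those that restrict the nodes, which are anonymous in [5] and memoryless in [6], from those that rest on receiver noise over a known channel [7]. Neither kind applies to identified nodes with unlimited memory that exchange noiseless real numbers. Deterministic approximate counting of distinct elements needs linear memory [8], but that argument counts bits and does not apply either. The closest idea is that unknown gains let a receiver see only a subspace [9], and we use it for exact averaging. We know of no earlier lower bound on the cost of the calibration.

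The contributions are as follows, under the assumptions stated in Section 3: i) we find the exact number of runs needed to compute the average; ii) we find the number of channel uses needed on a fully connected network, within an additive constant for flat channels and a constant factor for multipath channels; iii) we show that deterministic protocols need order $N/\log N$ runs or channel uses, at least, to reduce the worst-case bias by any fixed fraction.

## 2 How to Count the Cost of an Unbiased Consensus

Consider $N\ge2$ nodes. Node $i$ holds a real number $y_i$, and every node wants $\bar y=\frac1N\sum_i y_i$. In [1] the states evolve as

$$\dot x_i(t)=g_i+\frac K{c_i}\sum_{j\ne i}\sum_l a_{ij}^{(l)}\big(x_j(t-\tau_{ij}^{(l)})-x_i(t)\big),\tag{1}$$

with local inputs $g_i$ and parameters $K,c_i>0$. If the digraph is strongly connected and the channel conditions of [1, Theorem 1] hold, all the derivatives converge to

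$$\alpha=\frac{\sum_i\gamma_ic_ig_i}{\sum_i\gamma_ic_i+KD},\qquad D=\sum_{i,j,l}\gamma_ia_{ij}^{(l)}\tau_{ij}^{(l)},\tag{2}$$

where $\gamma>0$ is a left null vector of the Laplacian.

**Protocols that use runs.** Every such network can be written as

$$a_{ij}^{(l)}=\bar a_{ij}^{(l)}/\gamma_i,\tag{3}$$

with $\bar a$ balanced. Conversely, every $\gamma>0$ in (3) gives a network satisfying the same conditions, with the same $D$. We let the nodes know $\bar a$ and the delays, so that only $\gamma$ is unknown. The topology is arbitrary.

In a *run protocol*, before each run, node $i$ chooses $g_i$ and $c_i$ as functions of $y_i$ and of the earlier consensus values. The gain $K$ may depend on those values too. All nodes then learn (2).

**Protocols that use the channel directly.** A run protocol discards the transients, in which each node hears something different. To account for them we also consider a fully connected network in discrete time. In slot $t$, node $j$ sends a real number $x_j[t]$ and node $i$ receives

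$$r_i[t]=\sum_{j\ne i}\sum_{l=0}^{L-1}a_{ij}^{(l)}x_j[t-l],\qquad x_j[t]=0\ \text{ for }t\le0.\tag{4}$$

The coefficients are constant and unknown. In a *slot protocol*, $x_j[t]$ is a function of $y_j$ and of what node $j$ has received so far. In a protocol *with pooling*, it may depend on what all nodes have received so far.

In both models the functions are arbitrary Borel maps and may differ from node to node. There is no noise and no power limit. These assumptions favor the protocol.

**Definition 1.** After $T$ runs or slots, each node outputs a function of the information available to it. An execution is *exact* if all outputs equal $\bar y$. The *worst-case error* of a deterministic protocol, over a class of channels, is the supremum of $|\text{output}-\bar y|$ over the nodes, the channels and $y\in[0,1]^N$.

## 3 Necessary and Sufficient Numbers of Runs and Slots

We begin with exact averaging, where protocols may be randomized and the channels are random. We assume:

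**a1)** The $y_i$ are independent, have no atoms, and are independent of the channels.

**Theorem 1.** *Assume a1), and let $D>0$ and $\gamma$ in (3) have a density on $(0,\infty)^N$. Then every protocol with at most $N$ runs is exact with probability zero. There is a protocol with $N+1$ runs that is always exact.*

**Theorem 2.** *Assume a1), and let the $N(N-1)L$ coefficients in (4) have a joint density.*

*i) If $L=1$, every protocol with fewer than $N$ slots is exact with probability zero, even with pooling. Probability one is attained in $N$ slots with pooling, and in $N+2$ slots without it.*

*ii) For every $L$, every protocol with fewer than $\max\{N/2,\,L+1\}$ slots is exact with probability zero, even with pooling. Probability one is attained in $2(N+L-2)$ slots without pooling.*

These theorems leave open the possibility that a short protocol makes the bias very small. To examine it, fix $\delta\in(0,1)$ and $\rho\in(0,1]$, and consider the channels

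$$a_{ij}^{(l)}=u_{ij}\,d_{ij}\,b^{(l)},\qquad u_{ij}\in[1-\delta,1+\delta].\tag{5}$$

The nominal gains $d_{ij}\in[\rho,1]$ and the multipath profile $b$, with $b^{(0)}=1$, are known. Only the $u_{ij}$ are unknown. A worst-case lower bound for this class also holds for any larger class. The main result of the paper is the following.

**Theorem 3.** *There is a constant $C=C(\delta,\rho)$ such that, for all $N\ge2$ and $T\ge1$, the worst-case error is at least*

$$\frac\delta2-C\left(\frac{T\ln N}{N}\right)^{1/3}\tag{6}$$

*for each of the following:*

*i) every deterministic protocol with $T$ slots, even with pooling, over the channels (5);*

*ii) every deterministic protocol with $T$ runs, over the channels (3) with $\gamma\in[1-\delta,1+\delta]^N$.*

*A worst-case error of at most $\delta/2$ is attained with three slots and no pooling in case i), and with two runs in case ii).*

**Proof.** The three theorems are proved in the Appendix. ∎

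**Remark 1 - The role of reciprocity:** Suppose that the zero-frequency gains $H_{ij}=\sum_l a_{ij}^{(l)}$ satisfy $H_{1j}=H_{j1}\ne0$. Node 1 sends a pilot, every other node $j$ replies with $y_j/H_{j1}$, and node 1 broadcasts $\bar y$. Holding each signal for $L$ slots gives an exact protocol with $3L$ slots. The growth with $N$ is therefore caused by asymmetry, and it appears for every fixed $\delta>0$.

**Remark 2 - What superposition saves:** On flat channels, plain time division is exact in $2N$ slots, with one pilot and one data slot per node. By Theorem 2, no use of superposition saves more than a factor of two. Over the channels (5), any fixed target error below $\delta/2$ requires $\Omega(N/\log N)$ slots, so the saving is at most logarithmic.

**Remark 3 - Limits of the results:** We do not know whether the logarithm in (6) can be removed. The restriction to deterministic protocols in Theorem 3 is necessary, because polling $O(\varepsilon^{-2})$ random nodes gives error at most $\varepsilon$ with probability $0.99$. The slot bounds concern fully connected networks with common tap positions. All the bounds concern the first average computed over a channel, and a calibration can be reused while the channel stays constant. The exact protocols rely on noiseless reception.

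## 4 Example and Conclusion

The value $\delta/2$ has a simple origin. Take $\delta=1/2$ and consider one listener. In a first network, three quarters of the nodes hold $1$ and have gain $1/2$, while the rest hold $0$ and have gain $3/2$. In a second network the two values are exchanged. In both networks, the nodes holding either value have total gain $3N/8$. If all nodes follow the same rule, the listener cannot tell the average $3/4$ from the average $1/4$, and so errs by at least $1/4=\delta/2$ in one case.

Identities and feedback break this symmetry, since the nodes can then probe any groups they choose. Theorem 3 shows that the ambiguity nevertheless survives $o(N/\log N)$ rounds of deterministic probing.

In summary, the calibration of [1] is essentially optimal among exact run protocols. On a fully connected network, any protocol that is exact, or that guarantees a fixed reduction of the bias, pays a cost that is linear in $N$ up to a logarithm.

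## 5 Appendix

Write $y_{-j}$ for the measurements other than $y_j$, and $r$ for the transcript of all consensus values or received signals. In Theorems 1 and 2 we condition on the random seed, so the protocol is deterministic.

**Lemma 1.** *Assume a1). Let $P_t(\cdot\mid y,r_{<t})$ be the conditional law of step $t$ of the transcript. Let $Q_t(\cdot\mid y_{-j},r_{<t})$ be probability kernels that do not involve $y_j$. Let $E$ be the event that $P_t\ll Q_t$ at the realized history for every $t$. Then the probability that $E$ occurs and the execution is exact is zero.*

**Proof.** On $E$, the law of $(y,r)$ has density $\prod_t dP_t/dQ_t$ with respect to the law in which the $Q_t$ generate $r$. Under the latter law, $y_j$ is atomless and independent of $(y_{-j},r)$. The output of a node $i\ne j$ is a function of $(y_{-j},r)$, so it equals $\bar y$ with probability zero. ∎

It therefore suffices to cover all executions by finitely many such events.

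### Exact averaging with runs (Theorem 1)

**Necessity:** Put $\gamma_0=D$, $c_0=K$ and $g_0=0$. A run with value $\alpha$ gives the equation

$$\sum_{k=0}^N\gamma_kc_k(g_k-\alpha)=0.\tag{7}$$

Fix $y$, and let $F\subseteq\mathbb R^{N+1}$ be the solution space of the equations obtained so far. Call the next run *forced* if the ratio (2) is constant on the positive part of $F$. Its equation then holds on all of $F$.

Given the past, $\gamma$ has a density on the slice $F\cap\{\gamma_0=D\}$. This follows by induction. A forced run changes nothing. Otherwise (2) is a nonconstant ratio of affine functions on the slice. By the coarea formula, its value has a density, and $\gamma$ has a conditional density on the resulting hyperplane section. Such a run lowers $\dim F$ by one.

For $j\ge1$, the space $F^{(j)}=F\cap\{\gamma_j=0\}$ is determined by $y_{-j}$ and the past values. So is the restriction of (7) to it. If exactly one number $\alpha$ makes (7) hold on all of $F^{(j)}$, let $Q_t$ be the average of $\mathcal N(0,1)$ and the point mass at that number. Otherwise let $Q_t=\mathcal N(0,1)$. Denote the event of Lemma 1 by $E_j$.

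Let $T\le N$. If no run is forced, every $E_j$ occurs. Otherwise the final space $F$ has dimension at least two, and it contains a positive vector. Thus it contains a segment that passes through the interior of the standard simplex and has both endpoints on its boundary. The coordinate $\gamma_0$ cannot vanish at both endpoints. Hence some endpoint $\gamma'$ has $\gamma'_j=0$ for some $j\ge1$.

The vector $\gamma'$ lies in $F^{(j)}$ at all times, and $\sum_k\gamma'_kc_k>0$ in every run. The value of each forced run is therefore the unique number in the definition of $Q_t$. So $E_j$ occurs, and Lemma 1 applies.

**Sufficiency:** Keep $K$ and the $c_i$ fixed. In run $j$, let $g$ be the $j$-th unit vector, and call the result $\pi_j>0$. A last run with $g_j=y_j/(N\pi_j)$ returns $\bar y$. ∎

### Exact averaging with slots (Theorem 2)

**Necessity:** Only null events matter, so we may take the coefficients to be independent standard Gaussians. Let $U_k\subseteq\mathbb R^T$ be the span of the $L$ delayed copies of $x_k$, and let $V_i=\sum_{k\ne i}U_k$. A superscript $t$ denotes truncation to the first $t$ coordinates.

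Given $y$ and the past, the coefficients are Gaussians conditioned on the earlier linear equations. The $r_i[t]$ are therefore conditionally independent. If $V_i^t$ contains the $t$-th unit vector, $r_i[t]$ is a nondegenerate Gaussian. Otherwise it equals the unique number that puts $(r_i[1],\dots,r_i[t])$ in $V_i^t$.

Fix a node $j$. For each $i$, let $W_i$ be one of

$$\sum_{k\ne j}U_k,\qquad \sum_{k\notin\{i,j\}}U_k,\qquad\text{a fixed coordinate subspace of }\mathbb R^T.$$

There are finitely many choices, and $W_i^t$ is determined by $y_{-j}$ and $r_{<t}$. Let $Q_t$ draw the $r_i[t]$ independently. It uses the number that puts $(r_i[1],\dots,r_i[t])$ in $W_i^t$ if there is exactly one, and $\mathcal N(0,1)$ otherwise. If $V_i=W_i$ for all $i$, the event of Lemma 1 occurs. We show that some choice achieves this in each of three cases.

- *$L=1$ and $T<N$.* Some $x_j$ lies in the span of the other signals. If $x_i$ does too, then $V_i=\sum_{k\ne j}U_k$. If it does not, then $x_i$ occurs in no linear relation among the signals, and $V_i=\sum_{k\notin\{i,j\}}U_k$.
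- *$T<N/2$.* Choose a set $S_1$ of at most $T$ nodes whose spaces span $\sum_kU_k$. Choose a disjoint set $S_2$ of at most $T$ nodes whose spaces span $\sum_{k\notin S_1}U_k$. Take $j$ outside both. Every $i$ lies outside $S_1$ or outside $S_2$, so $V_i=\sum_{k\notin\{i,j\}}U_k$.
- *$T\le L$.* Each $U_k$ consists of all sequences that vanish before the first nonzero sample of $x_k$. Every $V_i$ is then a coordinate subspace.

**Sufficiency:** Let $L=1$. In slot $t=1,\dots,N-1$, nodes $t$ and $N$ send $1$. Every node learns all its incoming gains. With pooling, the nodes then send their measurements in one slot and invert the gain matrix, which is almost surely nonsingular.

Without pooling, node $N$ broadcasts its incoming gains in one slot, using a Borel injection $\mathbb R^{N-1}\to\mathbb R$. The other nodes then send $y_j/a^{(0)}_{Nj}$ together, and node $N$ broadcasts $\bar y$.

For general $L$ we use Vandermonde signatures, as in [10]. Node $j$ sends $j^t$ for $t=1,\dots,N+L-2$. For the last $N-1$ values of $t$,

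$$r_i[t]=\sum_{j\ne i}G_{ij}\,j^t,\qquad G_{ij}=\sum_l a_{ij}^{(l)}j^{-l}.$$

Node $i$ solves for the $G_{ij}$, which are almost surely nonzero. A second such block, with amplitudes $y_j$, gives it all the measurements. ∎

### Approximate averaging (Theorem 3)

**Sufficiency:** In case i), each receiver inverts the known filter $b$. The nodes $j\ne1$ send $(y_j-\frac12)/d_{1j}$ together, which gives node 1 the average within $\delta/2$. Node 1 then sends a pilot and its estimate.

In case ii), the ratio of two runs with $c_i=1$ gives $\theta=\sum_j\gamma_jy_j/\sum_j\gamma_j$. If $\theta\in\{0,1\}$, then $\bar y=\theta$. Otherwise the odds $\theta/(1-\theta)$ and $\bar y/(1-\bar y)$ differ by a factor of at most $R=(1+\delta)/(1-\delta)$. This confines $\bar y$ to an interval of length at most $(R-1)/(R+1)=\delta$, and the nodes output its midpoint.

**Preliminaries for necessity:** Add to (4)–(5) a silent receiver $0$ with $d_{0j}=1$, whose signal is pooled as well. When $L=1$ and $u_{0j}=\gamma_j$, two slots give both sums in (2). It is thus enough to prove i) with this extra receiver.

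We construct two instances, with binary data, that have the same transcript and distant averages. Each node is kept in a mixture of its two values, and is given a definite value just before the protocol could single it out. The change that this would cause in past receptions is absorbed into the gains of the other nodes. Rounding under linear constraints goes back to Beck and Fiala [11], and martingales that adaptively keep or delete vectors are used in [12].

The next lemma is a version of the reweighting lemma of Cohen et al. [13]. We prove it in the monotone form that we need. Given $\lambda>0$ and finitely many vectors $v_k\in\mathbb R^t$, call weights $\mu_k\in[0,1]$ *admissible* if

$$\mu_kv_kv_k^\top\preceq\lambda\sum_m\mu_mv_mv_m^\top\quad\text{for all }k.\tag{8}$$

**Lemma 2.** *There is a coordinatewise greatest admissible weight vector. At most $t/\lambda$ of its entries are less than one. No entry increases when a vector is deleted or when a coordinate is appended to all the vectors.*

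**Proof.** The admissible set is compact, contains $0$, and is closed under coordinatewise maxima. It therefore has a greatest element. Weights that are admissible after either operation were admissible before it, with weight zero on a deleted vector. This proves monotonicity.

Now replace the sum in (8) by $Z=\epsilon I+\sum_m\mu_mv_mv_m^\top$, and let $\mu^\epsilon$ be the greatest solution. If $\mu^\epsilon_k<1$, then $\mu_k^\epsilon v_k^\top Z^{-1}v_k=\lambda$, since otherwise $\mu_k^\epsilon$ could be increased. These quantities sum to at most $t$, so at most $t/\lambda$ entries are less than one. As $\epsilon\downarrow0$, the vectors $\mu^\epsilon$ decrease to an admissible vector with the same property. ∎

**Lemma 3** ([14, Theorem 1.1 and Remark 5.3]). *Let $X_k$ be independent random $d\times d$ matrices with $0\preceq X_k\preceq\lambda I$ and $\sum_k\mathbb EX_k\succeq pI$. Then $\sum_kX_k\succeq\frac p2I$ with probability at least $1-d\,e^{-p/(8\lambda)}$.*

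Put $\eta=(T\ln N/N)^{1/3}$. We may assume $\eta<\delta$, since otherwise (6) is trivial for $C\ge1/2$. Then $T\le N$. Set

$$\delta'=\delta-\eta,\quad p=\frac{1-\delta}2,\quad w_*=\frac{1-\delta'^2}2,\quad s=\frac{\rho p\eta}2,\quad\lambda=\frac{\rho^2p^5\eta^2}{5120\ln N}.$$

**The construction:** There are phases $t=0,\dots,T$. In phase $t$, the receptions in slots $1,\dots,t$ have been chosen.

A *row* is a pair $k=(j,\beta)$ consisting of a node and a bit. Its vector $v_k\in\mathbb R^t$ is the signal that node $j$ sends along this transcript when $y_j=\beta$, filtered by $b$. For $t<T$, coordinate $t+1$ of that signal is already determined.

Every node starts *free*, with both rows *live*. When it is *fixed* to a value, its other row is deleted. For each receiver $i$ we maintain amplitudes $w_{ik}$ on the live rows of the other nodes, with

$$(r_i[1],\dots,r_i[t])^\top=\sum_kw_{ik}v_k.\tag{9}$$

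Initially $w_{i,(j,\beta)}=d_{ij}w_*$.

At the start of a phase, let $\mu$ be the greatest admissible weights of the live rows, and let $M^*=\sum_k\mu_kv_kv_k^\top$. These are not updated within the phase. The phases proceed as follows.

- *Phase $t<T$.* Apply Lemma 2 to the currently live rows, using $t+1$ coordinates. If a row of a free node has weight less than one, call one such row the *trigger* and fix its node with a fair coin. Repeat until there is no such row. Then define every $r_i[t+1]$ by extending (9) to the next coordinate. Phase 0 begins by fixing node 1 with a fair coin.
- *Phase $T$.* Fix all remaining nodes, one at a time. This phase has two versions, $+$ and $-$, in which the value $1$ has probability $(1\pm\delta')/2$.

Consequently, $\mu_k=1$ on all rows of free nodes at the start of every phase. Each outcome of each coin has probability at least $p$.

Define $\omega_k=1$ on rows of free nodes, $\omega_k=\mu_k/2$ on live rows of fixed nodes, and $\omega_k=0$ on deleted rows. By Lemma 2, no $\omega_k$ ever increases. Before fixing a node, we halt unless

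$$M:=\sum_k\omega_kv_kv_k^\top\succeq\frac p4M^*.\tag{10}$$

We now specify how the amplitudes change when node $j$ is fixed by a coin with probabilities $p_0,p_1$. Consider a receiver $i\ne j$, and let $A$ be the sum in (10) without the rows of $i$ and $j$. By (8) and (10), each term of $M$ is at most $(4\lambda/p)M$. At most four terms are removed, so $A\succeq M/2$. Hence

$$\omega_kv_kv_k^\top\preceq\kappa A\quad\text{for all }k,\qquad\kappa:=8\lambda/p\le1/4.\tag{11}$$

In particular, every $v_k$ with $\omega_k>0$ lies in the range of $A$. Inverses are taken on this range.

If the coin gives $\beta$, divide $w_{i,(j,\beta)}$ by $p_\beta$ and delete the other row. This subtracts from the right side of (9) the vector

$$e=\xi_0v_{(j,0)}+\xi_1v_{(j,1)},\qquad\xi_m=w_{i,(j,m)}\big(1-\mathbf 1\{m=\beta\}/p_m\big),$$

where the amplitudes are those before the step. To the amplitude of each row $k$ of the nodes other than $i$ and $j$, add the *correction*

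$$\Delta_{ik}=\omega_k\,v_k^\top A^{-1}e.\tag{12}$$

Since $\sum_k\Delta_{ik}v_k=e$, this restores (9). Let $S_{ik}$ be the running sum of the corrections. We also halt as soon as some $|S_{ik}|$ exceeds $s$.

**Halting is unlikely:** First consider (10). At the start of a phase, toss in advance a fresh coin for every free node. Sum $\mu_kv_kv_k^\top$ over the rows chosen by these coins and the live rows of the nodes already fixed. This sum has mean at least $pM^*$ and terms at most $\lambda M^*$.

By Lemma 3, applied on the range of $M^*$, the sum is at least $\frac p2M^*$ except with probability $Te^{-p/(8\lambda)}\le N^{-9}$. Every row in it has $\omega_k\ge\mu_k/2$ throughout the phase, so (10) then holds throughout the phase. Thus (10) fails at some point of the construction with probability at most $N^{-8}$.

Next fix $i$ and $k$. The vector $e$ has conditional mean zero, and $A$ does not depend on the current coin. So $S_{ik}$ is a martingale with respect to the coins actually used.

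Until we halt, the amplitudes of free nodes have modulus at most $w_*+s\le1$. Therefore $\xi_0^2+\xi_1^2\le1+(1/p-1)^2\le p^{-2}$. Put $B=v_{(j,0)}v_{(j,0)}^\top+v_{(j,1)}v_{(j,1)}^\top$. The Cauchy–Schwarz inequality gives

$$\Delta_{ik}^2\le\sigma^2:=p^{-2}\omega_k^2\,v_k^\top A^{-1}BA^{-1}v_k,\tag{13}$$

and $\sigma$ is known before the coin is tossed.

The key point is that the sum of the $\sigma^2$ over all phases has a bound that does not grow with their number. Let $M_i$ be the sum in (10) without the rows of $i$, and define

$$q=\sup_z\,\big(2z^\top v_k-z^\top M_iz\big)\in[0,\infty].$$

This equals $v_k^\top M_i^{-1}v_k$ when $v_k$ lies in the range of $M_i$. It never decreases during the construction, because weights only decrease and appending a coordinate enlarges the set of $z$.

Consider a step at which row $k$ is corrected and $\omega_k>0$. Before the step, $M_i=A+B$. After it, $A\preceq M_i\preceq A+B/2$. Let $q'$ be the new value of $q$. By (11), the matrix $J=A^{-1/2}BA^{-1/2}$ satisfies $0\preceq J\preceq I/2$, and so

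$$(I+J/2)^{-1}-(I+J)^{-1}\succeq J/4.$$

It follows that $q'-q\ge\frac14v_k^\top A^{-1}BA^{-1}v_k$. Moreover $\omega_k\le1$, and (11) gives $\omega_kq'\le\kappa$. Hence

$$\sigma^2\le\frac4{p^2}\,\omega_k^2(q'-q)\le\frac4{p^2}\int_q^{q'}\min\{1,\kappa^2/x^2\}\,dx.$$

The intervals of different steps do not overlap, and the integral over $(0,\infty)$ equals $2\kappa$. Thus, on every path,

$$\sum\sigma^2\le8\kappa/p^2=64\lambda/p^3.$$

By Hoeffding's lemma, $\exp(\vartheta S_{ik}-\frac{\vartheta^2}2\sum\sigma^2)$ is a supermartingale for every real $\vartheta$. The maximal inequality yields

$$\Pr\{\sup|S_{ik}|>s\}\le2\exp\Big(-\frac{s^2p^3}{128\lambda}\Big)=2N^{-10}.$$

There are at most $2N(N+1)$ pairs $(i,k)$. In either version, the construction therefore halts with probability at most $7N^{-8}<1/32$.

**The gains are allowed:** Suppose that it does not halt. Let $y_j$ be the value given to node $j$, let $k=(j,y_j)$, and put $u_{ij}=w_{ik}/d_{ij}$. If $S'$ was the value of $S_{ik}$ when $j$ was fixed, then

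$$w_{ik}=\frac{d_{ij}w_*+S'}{p_{y_j}}+S_{ik}-S',$$

where $p_{y_j}$ refers to the coin of node $j$. Consequently

$$|u_{ij}-w_*/p_{y_j}|\le(s/p+2s)/\rho\le\eta.$$

The ratio $w_*/p_{y_j}$ is one of $1-\delta'^2$, $1-\delta'$ and $1+\delta'$. So $u_{ij}\in[1-\delta,1+\delta]$. By (9) and induction on the slots, the protocol produces exactly the constructed transcript on the instance $(y,u)$.

**The averages are far apart:** Let $n$ be the number of triggers. Each trigger survives its coin with probability $1/2$. A surviving trigger stays live, and by Lemma 2 its greatest admissible weight stays below one. The same lemma allows at most $T/\lambda$ such rows. Hence $\mathbb En\le2T/\lambda$, and $n\le4T/\lambda$ with probability at least $1/2$.

Carry out phases $0,\dots,T-1$ once. This determines the whole transcript. Then carry out both versions of phase $T$ independently, obtaining $y^+$ and $y^-$.

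Conditionally on the common phases, $\sum_j(y_j^+-y_j^-)$ has mean $\delta'(N-1-n)$ and variance at most $N/2$. Here all coins of phase $T$ are tossed even if the construction halts. By Chebyshev's inequality, the sum is within $2\sqrt N$ of its mean except with probability $1/8$.

Since $\frac12+\frac18+\frac2{32}<1$, there are two allowed instances with the same transcript, the same $y_1$, and

$$\bar y^+-\bar y^-\ge\delta-\eta-\frac1N-\frac{4T}{\lambda N}-\frac2{\sqrt N}.$$

Node 1 gives the same output in both, so in one of them it errs by at least half this amount. Finally, $4T/(\lambda N)=20480\,\rho^{-2}p^{-5}\eta$ and $N^{-1/2}\le2\eta$. This proves (6). ∎
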